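# A Short Proof of the Optimality of Nested Booking Limits under Demand Bounds

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the *single-leg* revenue management problem in which requests may be split and only lower and upper bounds on the demand of each fare class are known. Lan and Gao showed that a nested booking policy, given in closed form, has the best possible competitive ratio, even among randomized policies facing an oblivious adversary. We give a short, self-contained proof of this theorem. One summation by parts is used twice, first to guarantee the revenue of the nested policy and then to bound the revenue of every other policy. The proof needs no reordering of arrivals, no dominance between input sequences, no linear program and no minimax principle. The corresponding theorem for absolute regret follows in one further paragraph.

---

## 1 Introduction

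Revenue management (RM) systems usually control sales through *nested booking limits*, which cap the total sales to each fare class and all cheaper ones. Such limits are traditionally computed from a demand distribution. Lan and Gao (n.d.), henceforth LG, asked what can be guaranteed when the seller knows only an interval for the demand of each class. For the *continuous problem*, in which a request may be accepted in part, they found the best competitive ratio and nested limits that attain it.

Their answer is compact, but its derivation has six stages:

1. Low-before-high (LBH) arrival orders are shown to be the worst for nested policies.
2. The LBH sequences are reduced to one dominant sequence per class.
3. Structural inequalities are established for the coefficients of a linear program (LP) built on these sequences.
4. The LP is solved.
5. Its value is shown to bound all deterministic policies.
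6. The bound is extended to randomized policies.

The first five stages are proved in five appendices of a separate addendum (Lan and Gao, 2007), and the sixth is referred to a dissertation.

Our contribution is a direct proof of the same result, namely Theorems 1 and 2 of LG with their closed-form solution. The idea is to compare cumulative sales with the booking limits, from the two sides. For the nested policy, we look at the *first* index at which its sales reach the limit. For a competing policy, we look at the *last* open class at which its expected sales stay within the limit. The same summation by parts applies at both indices, and the two revenue bounds that result have the same form. The closed-form limits make these bounds meet, as one cross-multiplication shows.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the entire proof for the competitive ratio. Section 5 treats absolute regret, and Section 6 concludes.

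## 2 Literature Review

Ball and Queyranne (2009), whom we refer to as BQ, introduced competitive analysis to the single-leg problem and solved the continuous case without demand information. LG added demand bounds; the journal version of their work is Lan, Gao, Ball and Karaesmen (2008). According to LG, Perakis and Roels (2010) obtained the same minimax-regret limits from a different LP. Lan (2023) treats an adjustable regret criterion under demand bounds. He uses a joint reduction to one extreme scenario per class, which is again followed by an LP and its closed-form solution.

Work on related models has a similar design. Balseiro, Kroer and Kumar (2023) study the problem with untrusted advice through hard instances, an LP, and a lemma that LBH orders are worst for nested policies. Ahmadi-Javid and Mohammadi (2026) study a nested matching problem whose single-pool case is that of BQ. They reduce to saturated increasing sequences, and they bound randomized policies by a weighted sum of inequalities on expected sales.

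Several of our ingredients come from this literature. The theorems, the formulas and the extreme sequences $I_k$ below are those of LG. The quantity $V_k$ is the right-hand side of their LP constraint, and the index used in Proposition 1 is their "category" of an input. Splitting revenue at an exhausted limit and confronting a policy with sequences that share a prefix are, as we recall, already present in BQ. An adversary who withdraws the good offers at a well-chosen moment is familiar from one-way trading (El-Yaniv, Fiat, Karp and Turpin, 2001). Passing to expected sales is also standard; see Theorem 1 of Ahmadi-Javid and Mohammadi (2026).

What we add is the two-sided comparison and the direct check of the closed form, which together remove both the sequence reduction and the LP. We know of no earlier proof under demand bounds that does without them. Our account of the addendum rests on its description in LG, and our account of Lan (2023) on its abstract, so individual estimates below may have counterparts there. No result from any of these works is used in the proof.

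## 3 Problem Definition

There are $n>0$ seats and $m$ classes, with fares $f_1>\dots>f_m>0$ and demand bounds $0\le L_i\le U_i$. An *input* $I$ is a finite sequence of requests, each with a class and a positive size, such that the total demand $d_i$ of class $i$ lies in $[L_i,U_i]$. The order of arrival is arbitrary.

A *policy* $\pi$ decides irrevocably how much of each request to accept, without seeing the future, and sells at most $n$ seats. It may use the whole history and may randomize; the input does not depend on its random choices. We write $R(I;\pi)$ for its expected revenue. The offline revenue is

$$R^*(I)=\max\Big\{\sum_i f_iy_i:\ 0\le y_i\le d_i,\ \sum_i y_i\le n\Big\}.$$

The *competitive ratio* (CR) of $\pi$ is the infimum of $R(I;\pi)/R^*(I)$ over inputs with $R^*(I)>0$. Its *maximum absolute regret* (MAR) is the supremum of $R^*(I)-R(I;\pi)$ over all inputs. Like LG, we assume

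$$\sum_i U_i>n,$$

since otherwise accepting everything earns the offline revenue. LG also allow $f_m=0$. Such a class contributes no online or offline revenue, so one closes it and applies the results to the other classes.

A *bucket vector* is a vector $x\ge0$ with $\sum_i x_i=n$. Its booking limits are $b_j=x_j+\dots+x_m$, and its protection levels are $\theta_j=x_1+\dots+x_j$. The *nested policy* $x$ accepts as much of each request as it can while keeping, for every $j$, the total sales to classes $j,\dots,m$ at most $b_j$. This is standard nesting.

For $k=1,\dots,m$, let $I_k$ be the input in which the classes arrive in the order $m,m-1,\dots,1$, with demand $U_i$ for $i\ge k$ and $L_i$ for $i<k$. The demand of each class arrives as unit requests followed by any fractional remainder. Thus, for integer bounds, our results also hold when only unit requests are allowed. An infinite $U_i$ is permitted; in $I_k$ it is read as a fixed integer exceeding both $n$ and $L_i$.

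Define

$$R_k^*=R^*(I_k),\qquad R_k^+=\sum_{i<k}f_iL_i,$$

and, for a bucket vector $x$,

$$V_k=R_k^++\sum_{i\ge k}f_ix_i .$$

Demands only decrease as $k$ grows, so $R_1^*\ge\dots\ge R_m^*$. The total demand of $I_1$ exceeds $n$, so $R_1^*>0$ and every policy turns away some demand on $I_1$.

## 4 Optimal Policies for the Competitive Ratio Problem

We first bound the revenue of a nested policy from below, and that of an arbitrary policy from above, both in terms of $V_k$. We then evaluate $V_k$ for the buckets of LG. Both bounds rest on the following fact.

**Lemma 1** *Let $p,q\in\mathbb R^m$ have tail sums $P_j=\sum_{i\ge j}p_i$ and $Q_j=\sum_{i\ge j}q_i$. If $P_k\ge Q_k$ and $P_j\le Q_j$ for all $j>k$, then $\sum_{i\ge k}f_ip_i\ge\sum_{i\ge k}f_iq_i$.*

*Proof.* Summation by parts gives

$$\sum_{i\ge k}f_ip_i=f_kP_k-\sum_{j>k}(f_{j-1}-f_j)P_j .$$

The right-hand side is increasing in $P_k$ and decreasing in each later $P_j$. ∎

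### 4.1 A Guarantee for Nested Policies

**Proposition 1** *If a nested policy $x$ turns away some demand on an input $I$, then there are an index $k$ with $R_k^*>0$ and a number $E\ge0$ such that*

$$V_k+E\ \le\ R(I;x)\ \le\ R^*(I)\ \le\ R_k^*+E. \tag{1}$$

*Proof.* Let $a_i$ be the final sales to class $i$ and $A_j=\sum_{i\ge j}a_i$, so that $A_j\le b_j$ for all $j$. Demand of class $j$ is turned away only when a limit $b_i$ with $i\le j$ has been reached, and a limit once reached stays reached. Hence

$$k=\min\{i:A_i=b_i\}$$

exists, and only classes $j\ge k$ lose demand. One of them does, so it has $U_j>0$, and therefore $R_k^*>0$.

Put $E=\sum_{i<k}f_i(d_i-L_i)\ge 0$. The classes $i<k$ are served in full and pay $R_k^++E$. By Lemma 1 with $p=a$ and $q=x$, the other classes pay at least $\sum_{i\ge k}f_ix_i$. This gives the first inequality. The second holds because $a$ is a feasible offline allocation.

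For the third, take an optimal offline allocation for $I$ and cut each class $i<k$ back to at most $L_i$ seats. This loses at most $E$ and leaves an allocation that is feasible for $I_k$. ∎

### 4.2 A Bound for All Policies

**Proposition 2** *Let $x$ be a bucket vector and $u$ an index such that $x_i=0$ for $i>u$. For every policy $\pi$, deterministic or randomized, there is a $k\le u$ with $R(I_k;\pi)\le V_k$.*

*Proof.* Let $y_i$ be the expected sales of $\pi$ to class $i$ on $I_1$, and let $Y_j=\sum_{i\ge j}y_i$. Since $Y_1\le n=b_1$, we can define

$$k=\max\{j\le u:Y_j\le b_j\}.$$

Then $b_j\le Y_j$ for every $j>k$: by maximality if $j\le u$, and because $b_j=0$ if $j>u$. Lemma 1 with $p=x$ and $q=y$ gives $\sum_{i\ge k}f_iy_i\le\sum_{i\ge k}f_ix_i$.

The inputs $I_k$ and $I_1$ coincide until all requests of classes $m,\dots,k$ have arrived. So on $I_k$, too, $\pi$ earns $\sum_{i\ge k}f_iy_i$ in expectation from these classes. The remaining requests of $I_k$ are worth $R_k^+$ in total. ∎

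### 4.3 Optimal Booking Limits in Closed Form

Let

$$g_i=\frac{R_i^*-R_{i+1}^*}{f_i}\ge0\quad(i<m),\qquad G_j=\sum_{i<j}g_i,\qquad N_j=n-\sum_{i<j}L_i .$$

The solution given by LG, in their equations (8)–(10), is

$$u=\max\{j\le m:\ R_j^+G_j<N_jR_j^*\},\tag{2}$$

$$z=\frac{R_u^+/f_u+N_u}{R_u^*/f_u+G_u},\tag{3}$$

$$x_j=\begin{cases}zg_j+L_j & j<u,\\ (zR_u^*-R_u^+)/f_u & j=u,\\ 0 & j>u.\end{cases}\tag{4}$$

The index $u$ exists because $j=1$ satisfies the inequality in (2). The left side of that inequality is nonnegative, so $N_u>0$ and $R_u^*>0$, and hence $z>0$. For the same reason it makes no difference that LG truncate $N_j$ at zero. We do not need their assumption that $N_m>0$.

**Proposition 3** *The vector $x$ in (4) is a bucket vector. It satisfies $V_k\ge zR_k^*$ for all $k$, with equality for $k\le u$.*

*Proof.* Put $c_k=zR_k^*-R_k^+$. This sequence is nonincreasing, because

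$$c_k-c_{k+1}=f_k(zg_k+L_k)\ge0. \tag{5}$$

Let $\Delta>0$ be the denominator of (3). For $j=u$, and for $j=u+1$ if $u<m$, the numerator of (3) equals $R_j^+/f_u+N_j$ and the denominator equals $R_j^*/f_u+G_j$. Indeed, passing from $j=u$ to $j=u+1$ moves $L_u$ between the two terms of the former and $g_u$ between the two terms of the latter. For these $j$, cross-multiplying gives

$$\Delta c_j=(R_j^+/f_u+N_j)R_j^*-(R_j^*/f_u+G_j)R_j^+=N_jR_j^*-R_j^+G_j .$$

By (2) and (5), therefore, $c_k>0$ for $k\le u$ and $c_k\le0$ for $k>u$.

Now (4) says that $f_jx_j=c_j-c_{j+1}$ for $j<u$ and $f_ux_u=c_u$. Thus $x\ge0$, and $\sum_{i\ge k}f_ix_i=\max\{c_k,0\}$ for every $k$. Adding $R_k^+$ gives the assertions about $V_k$. Finally, by (3),

$$\sum_jx_j=zG_u+(n-N_u)+\frac{zR_u^*-R_u^+}{f_u}=n+z\Delta-\Big(\frac{R_u^+}{f_u}+N_u\Big)=n.\qquad ∎$$

The three propositions now yield Theorems 1 and 2 of LG together.

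**Theorem 1** *In the continuous $m$-fare problem of Section 3, with positive fares and $\sum_iU_i>n$, the nested policy with buckets (4) has the CR $z$ given by (3). No policy, deterministic or randomized, has a larger CR.*

*Proof.* If the nested policy turns nothing away on $I$, then $R(I;x)=R^*(I)$. Otherwise Propositions 1 and 3 give

$$zR_k^*+E\ \le\ R(I;x)\ \le\ R^*(I)\ \le\ R_k^*+E,\qquad\text{with } R_k^*>0,\ E\ge0.$$

This second case occurs for $I_1$, so $z\le1$. Consequently, in the second case,

$$R(I;x)\ge z(R_k^*+E)\ge zR^*(I),$$

and the nested policy has CR at least $z$.

Conversely, by Propositions 2 and 3, every policy $\pi$ has $R(I_k;\pi)\le zR_k^*$ for some $k\le u$. Since $R_k^*\ge R_u^*>0$, its CR is at most $z$. ∎

## 5 Optimal Policies for the Absolute Regret Problem

Propositions 1 and 2 do not involve the performance criterion, so only the buckets change. Following equations (14)–(16) of LG, let $v=\max\{j\le m:G_j<N_j\}$, which exists because $G_1=0<n=N_1$, and put

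$$\tilde x_j=\begin{cases}g_j+L_j & j<v,\\ N_v-G_v & j=v,\\ 0 & j>v,\end{cases}\qquad\qquad r=R_v^*-R_v^+-f_v\tilde x_v .$$

The following is Theorem 3 of LG, whose proof they omit.

**Theorem 2** *Under the assumptions of Theorem 1, the nested policy $\tilde x$ has MAR $r$. No policy, deterministic or randomized, has a smaller MAR.*

*Proof.* The entries of $\tilde x$ are nonnegative and sum to $G_v+(n-N_v)+(N_v-G_v)=n$. Form $V_k$ from $\tilde x$ and let $e_k=R_k^*-V_k$. Then $e_v=r$, and for $k<m$,

$$e_k-e_{k+1}=f_k(g_k+L_k-\tilde x_k).$$

This difference is zero for $k<v$. It equals $f_v(G_{v+1}-N_{v+1})\ge0$ for $k=v$, and it is nonnegative for $k>v$. Hence $e_k\le r$ for all $k$, with equality for $k\le v$. By (1), the regret of $\tilde x$ is at most $r$ whenever it turns away demand. Taking $I=I_1$ shows that $r\ge0$, which covers the remaining inputs, where the regret is zero. By Proposition 2, every policy has regret at least $e_k=r$ on some $I_k$ with $k\le v$. ∎

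## 6 Conclusions

We have reproved the optimality of the nested booking limits of LG for the continuous single-leg problem with demand bounds, under both criteria and against randomized policies. For any bucket vector, the same $m$ numbers $V_k$ bound the revenue of the nested policy from below and the revenue of every competitor from above. The optimal buckets equalize $V_k/R_k^*$, or $R_k^*-V_k$, over the open classes.

The argument uses the freedom to split requests, since the equalizing buckets are in general fractional. We have not addressed indivisible seats or the dynamic adjustment of limits that LG also consider.

## References

Ahmadi-Javid, A. and M. Mohammadi. 2026. Optimal threshold policies for online matching with nested classes of vertices: Allocation applications in last-mile delivery and revenue management. arXiv:2612.51036.

Ball, M. O. and M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* 57, 950–963.

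Balseiro, S. R., C. Kroer and R. Kumar. 2023. Single-leg revenue management with advice. arXiv:2202.10939.

El-Yaniv, R., A. Fiat, R. M. Karp and G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 101–139.

Lan, Y. 2023. Adaptive robust capacity control with adjustable regret. PHBS Working Paper 20230103, Peking University.

Lan, Y. and H. Gao. n.d. Seat inventory control with limited demand information. Manuscript, Robert H. Smith School of Business, University of Maryland.

Lan, Y. and H. Gao. 2007. Technical addendum to "Seat inventory control with limited demand information." Technical report, University of Maryland.

Lan, Y., H. Gao, M. O. Ball and I. Karaesmen. 2008. Revenue management with limited demand information. *Manag. Sci.* 54, 1594–1609.

Perakis, G. and G. Roels. 2010. Robust controls for network revenue management. *M&SOM* 12, 56–76.
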